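# Finding Concise Local Explanations by Counting Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

An anchor is a set of features that explains how a black-box model classifies a given example. Ordyniak, Paesani and Szeider showed that finding a small anchor with large coverage is fixed-parameter tractable parameterized by the rank-width of the incidence graph. We give a short proof of this theorem. It counts anchors by size and coverage, and observes that the counts satisfy a three-term deletion identity at every complete bipartite subgraph. The resulting algorithm works only with sub-instances of the input and needs no notion of a partial solution. One further identity yields the same authors' theorem for twin-width plus anchor size.

## 1 Introduction

A local explanation justifies one decision of a machine learning model without describing the model as a whole. An *anchor* [Ribeiro *et al.*, 2018] does so by naming features whose values suffice for the decision. Suppose that a filter marks a message as spam, and that it does the same for every recorded message with the same sender and attachment type. These two features then form an anchor. The explanation is concise because it uses few features. It is well supported if many other messages match it, and their number is its *coverage*.

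Ordyniak *et al.* [2023] formalized the search for a small anchor with large coverage as the problem MINIMUM ANCHOR (MA). They showed that it is NP-hard and determined its parameterized complexity. We reprove their main algorithmic result and its companion (their Theorems 10 and 18). These state that MA is fixed-parameter tractable parameterized by

1. the rank-width of the incidence graph alone (Theorem 5), and
2. the twin-width of the incidence graph plus the anchor size, if a contraction sequence is supplied (Theorem 7).

Here, *fixed-parameter tractable* means solvable in time $g(p)\|I\|^{O(1)}$, where $I$ is the instance, $p$ is the parameter, and $g$ is computable [Cygan *et al.*, 2015].

The original proof for rank-width first passes to a nice NLC-expression. It represents partial solutions by records made of three label sets and two integers, defines when a record is semi-valid and when it is valid, and treats three types of nodes. Our proof replaces this by one identity for the polynomial $Z$ that counts anchors. If every feature in $P$ distinguishes every example in $Q$ from the example being explained, then
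$$Z(U)=Z(U\setminus P)+Z(U\setminus Q)-Z(U\setminus(P\cup Q)).$$
Applying the identity repeatedly removes all edges across a cut, after which $Z$ factors. The only external result we use is the algorithm that finds a decomposition, a step that the original proof also takes from the literature.

Our method has several predecessors. The closest is the algorithm of Fischer *et al.* [2008] for counting satisfying assignments. It uses splitting formulas and inclusion–exclusion on transformed formulas along a signed clique-width expression. Nederlof *et al.* [2014] use inclusion–exclusion as a branching rule for counting set covers and dominating sets. The analogue of our identity for independent sets, which must miss one side of any complete bipartite subgraph, is folklore. Grouping vertices by their neighbors across a cut is standard [Bui-Xuan *et al.*, 2010]. For twin-width, we follow the scheme of Bonnet *et al.* [2021] of tabulating small connected sets of the red graph, which Balabán *et al.* [2025] applied to partial domination. Our contribution is the observation that, for anchors, a single identity that only deletes vertices handles both the anchor condition and the coverage.

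There are also other routes to Theorem 5. Since $Z$ is definable in monadic second-order logic, one can appeal to meta-theorems for graph polynomials [Courcelle *et al.*, 2001; Courcelle, 2008]. This moves the entire algorithm into the cited theorem. One could also adapt dynamic programs for domination or weighted MAXSAT [Bui-Xuan *et al.*, 2011; Sæther *et al.*, 2014]. These track both what a partial solution supplies across a cut and what it expects from the other side. The proof below needs neither logic nor such states.

## 2 Problem Definition

We use the model of Ordyniak *et al.* [2023]. A *classified data set* $(E,F,m)$ consists of a set $F$ of *features*, a multi-set $E$ of *examples* $e:F\to\mathbb Z$, and a class $m(e)$ for each example. Copies of an example count as different elements of $E$.

Fix the example $x\in E$ that is to be explained. We call $e\in E\setminus\{x\}$ *positive* if $m(e)=m(x)$ and *negative* otherwise. The *incidence graph* $G$ is the bipartite graph on $V=E\cup F$ in which an example $e$ and a feature $f$ are adjacent exactly when $e(f)\ne x(f)$. We write $n=|V|$.

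A set $A\subseteq F$ is an *anchor* for $x$ if every negative example has a neighbor in $A$. Its *coverage* is the number of positive examples with no neighbor in $A$.

| MINIMUM ANCHOR (MA) | |
|---|---|
| Input: | A classified data set $(E,F,m)$, some $x\in E$, and integers $k,c\ge 0$. |
| Question: | Does $x$ have an anchor with at most $k$ features whose coverage is $c$ or more? |

## 3 Structural Parameters

Both parameters refer to the incidence graph $G$.

**rank-width** [Oum and Seymour, 2006]. A *decomposition tree* is a rooted tree whose leaves are the vertices of $G$ and whose inner nodes have two children each. We identify a node with the set $X\subseteq V$ of leaves in its subtree. The *width* of the tree is the maximum, over its nodes $X$, of the rank over $\mathrm{GF}(2)$ of the adjacency matrix between $X$ and $V\setminus X$. The rank-width $rw$ is the least width of a decomposition tree. (The customary unrooted trees take this form when an edge is subdivided by a root.)

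**twin-width** [Bonnet *et al.*, 2022]. Two disjoint vertex sets form a *red pair* if some, but not all, of the possible edges between them are present. A *contraction sequence* is a sequence $\mathcal P_n,\dots,\mathcal P_1$ of partitions of $V$. It starts with the partition into singletons, and $\mathcal P_i$ arises from $\mathcal P_{i+1}$ by merging two parts. It has *width* at most $d$ if, in every $\mathcal P_i$, each part forms a red pair with at most $d$ other parts. The twin-width is the least width of a contraction sequence.

Decomposition trees can be found with the following result.

**Proposition 1** (Oum and Seymour 2006; see also Oum 2017)**.** *Given an $n$-vertex graph and an integer $r\geq 0$, one can in time $2^{O(r)}n^{O(1)}$ either compute a decomposition tree of width at most $3r+1$ or correctly report that the rank-width exceeds $r$.*

## 4 Counting Anchors

Every set $U\subseteq V$ induces a sub-instance. An *anchor of $U$* is a set $A\subseteq F\cap U$ such that every negative example in $U$ has a neighbor in $A$. Its coverage $\mathrm{cov}_U(A)$ is the number of positive examples in $U$ with no neighbor in $A$. We define
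$$Z(U)=\sum_{A\text{ anchor of }U}s^{|A|}\,t^{\mathrm{cov}_U(A)}\ \in\ \mathbb Z[s,t].$$
The answer to MA is **yes** exactly when some monomial $s^it^j$ with $i\le k$ and $j\ge c$ occurs in $Z(V)$.

For sets with at most one element, the definition gives $Z(\emptyset)=Z(\{x\})=1$, and $Z(\{v\})$ equals $1+s$, $t$, or $0$ if $v$ is a feature, a positive example, or a negative example, respectively. Every $Z(U)$ has degree at most $n$ and coefficients between $0$ and $2^n$. Hence two such polynomials can be added, subtracted or multiplied in time $n^{O(1)}$.

The next statement is immediate from the definition.

**Observation 2.** *For $P\subseteq F\cap U$, the anchors of $U\setminus P$ are the anchors of $U$ that avoid $P$, and their coverage is the same in both sets.*

The algorithm for rank-width uses two rules.

**Lemma 3** (product rule)**.** *If $U_1,U_2\subseteq V$ are disjoint and no edge joins them, then $Z(U_1\cup U_2)=Z(U_1)\,Z(U_2)$.*

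*Proof.* The anchors of $U_1\cup U_2$ are exactly the unions of an anchor of $U_1$ with an anchor of $U_2$. Sizes and coverages add. □

**Lemma 4** (biclique rule)**.** *Let $P,Q\subseteq U$ be nonempty sets such that every vertex of $P$ is adjacent to every vertex of $Q$. Then*
$$Z(U)=Z(U\setminus P)+Z(U\setminus Q)-Z(U\setminus(P\cup Q)).$$

*Proof.* Since $G$ is bipartite and the claim is symmetric, we may assume $P\subseteq F$ and $Q\subseteq E$. By Observation 2, the difference $Z(U)-Z(U\setminus P)$ counts the anchors of $U$ that meet $P$. Likewise, $Z(U\setminus Q)-Z(U\setminus(P\cup Q))$ counts the anchors of $U\setminus Q$ that meet $P$.

If a set $A$ of features meets $P$, then every example in $Q$ has a neighbor in $A$. Deleting $Q$ therefore changes neither whether $A$ is an anchor nor its coverage. So the two differences are equal. □

## 5 An Algorithm for Rank-width

This section proves the main theorem, including its optimization version. Neither $k$ nor $c$ is part of the parameter.

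**Theorem 5.** MA *is fixed-parameter tractable when the parameter is the rank-width of the incidence graph. So is the problem of computing a smallest anchor of coverage at least $c$, or reporting that there is none.*

### 5.1 The Recurrence

Partition each node $X$ of a decomposition tree into *groups*, where two vertices of $X$ lie in the same group if they have the same neighbors outside $X$.

**Lemma 6.** *Given a decomposition tree in which every node has at most $\omega$ groups, one can compute $Z(V)$ in time $4^{\omega}n^{O(1)}$.*

*Proof.* Working from the leaves to the root, we compute for every node $X$ the value of $Z$ on each union of groups of $X$, including the empty union. At a leaf, these sets have at most one element. At the root, they include $V$.

Let $X$ have children $L$ and $R$. Let $\mathcal U$ be the family of all sets $U\subseteq X$ such that $U\cap L$ is a union of groups of $L$ and $U\cap R$ is a union of groups of $R$. Then $|\mathcal U|\le4^\omega$. Each group of $L$ or $R$ lies inside a group of $X$, so $\mathcal U$ contains all unions of groups of $X$. We compute $Z(U)$ for all $U\in\mathcal U$, in order of increasing size.

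- If no edge joins $U\cap L$ to $U\cap R$, then $Z(U)=Z(U\cap L)\,Z(U\cap R)$ by Lemma 3. Both factors were computed at the children.
- Otherwise, take an edge $uv$ with $u\in U\cap L$ and $v\in U\cap R$. Let $P\subseteq U$ be the group of $L$ containing $u$, and let $Q\subseteq U$ be the group of $R$ containing $v$. Every $u'\in P$ is adjacent to $v$, by the definition of $P$, and hence to all of $Q$, by the definition of $Q$. So Lemma 4 gives $Z(U)$ from the values on three smaller members of $\mathcal U$.

The tree has $n-1$ inner nodes, and each value takes polynomial time. □

### 5.2 Completing the Proof

*Proof of Theorem 5.* Apply Proposition 1 with $r=0,1,2,\dots$ until it returns a tree. The width of this tree is at most $3rw+1$. A matrix of rank $\rho$ over $\mathrm{GF}(2)$ has at most $2^\rho$ distinct rows, so every node has at most $\omega=2^{3rw+1}$ groups. Lemma 6 now yields $Z(V)$, which decides MA.

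The polynomial $Z(V)$ also shows whether an anchor of coverage at least $c$ exists and, if so, the least size $k^*$ of such an anchor. To find one, go through the features and delete each feature whose deletion leaves a **yes**-instance for $(k^*,c)$. Lemma 6 applies to every test, because removing a leaf from the tree and suppressing its parent increases no node's number of groups. The features left at the end contain an optimal anchor $A$. They contain nothing else, since any feature outside $A$ would have been deleted in its turn. □

The proof also covers the version in which an NLC-expression with $\omega$ labels is supplied [Ordyniak *et al.*, 2023, Lemma 12]. Equally labelled vertices of a subexpression have the same neighbors outside it. Suppressing the relabelling nodes therefore gives a decomposition tree with at most $\omega$ groups per node.

## 6 Twin-Width

The same approach gives the second result.

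**Theorem 7.** *Given a contraction sequence of width $d$ for the incidence graph,* MA *can be solved in time $(d+2)^{O(k(d+1))}n^{O(1)}$. In particular, given an optimal sequence,* MA *is fixed-parameter tractable parameterized by twin-width plus $k$.*

Only anchors of size at most $k$ matter, so in this section all values of $Z$ are computed modulo $s^{k+1}$. This makes a third rule available.

**Lemma 8** (size rule)**.** *If $P_0,\dots,P_k\subseteq F\cap U$ are pairwise disjoint, then*
$$\sum_{J\subseteq\{0,\dots,k\}}(-1)^{|J|}\,Z\Big(U\setminus\bigcup_{j\in J}P_j\Big)\equiv0\pmod{s^{k+1}}.$$

*Proof.* By Observation 2 and inclusion–exclusion, the sum counts the anchors of $U$ that meet every $P_j$. Each of them has more than $k$ features. □

Let $\mathcal P_n,\dots,\mathcal P_1$ be the given sequence. The *$i$-blocks* are the nonempty sets $X\cap F$ (feature blocks) and $X\cap E$ (example blocks) with $X\in\mathcal P_i$. Let $H_i$ be the graph whose vertices are the $i$-blocks and whose edges are the red pairs among them. Every edge of $H_i$ joins a feature block $X\cap F$ to an example block $Y\cap E$, where either $X=Y$ or $X$ and $Y$ form a red pair. Thus $H_i$ has maximum degree at most $d+1$.

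Put $q=k(d+2)$. An *$i$-core* is a union of at least two and at most $q$ $i$-blocks that induce a connected subgraph of $H_i$. The three rules reduce every union of blocks to cores.

**Lemma 9.** *Given the values of $Z$ on all $i$-cores, the value of $Z$ on a union of $b$ $i$-blocks can be computed in time $2^{b+k}n^{O(1)}$.*

*Proof.* We compute $Z(U)$ for each of the $2^b$ unions $U$ of some of the given blocks, in order of increasing size. We use the first of the following cases that applies.

1. $U$ has at most one block. Then $U$ spans no edge, and $Z(U)=\prod_{v\in U}Z(\{v\})$ by Lemma 3.
2. $U$ has more than $k$ feature blocks. Apply Lemma 8 to $k+1$ of them and solve for the term with $J=\emptyset$.
3. Two blocks of $U$ are joined by all possible edges. Apply Lemma 4 to them.
4. The blocks of $U$ induce a disconnected subgraph of $H_i$. Since case 3 fails, two blocks in different components have no edge of $G$ between them. Apply Lemma 3 to one component and the rest.
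5. Otherwise, $U$ has at least two blocks, and they induce a connected subgraph of $H_i$. Each of its example blocks is therefore adjacent in $H_i$ to one of its at most $k$ feature blocks. So $U$ has at most $k+k(d+1)=q$ blocks. It is an $i$-core, and its value is given.

Cases 2–4 each use $O(2^k)$ values on smaller unions. □

*Proof of Theorem 7.* The blocks of an $i$-core form the vertex set of a walk in $H_i$ with exactly $2q$ steps: traverse a spanning tree, then move back and forth along one of its edges. Hence there are at most $n(d+1)^{2q}$ $i$-cores, and we can list them by listing these walks.

We compute $Z$ on all $i$-cores for $i=n,n-1,\dots,1$. There are no $n$-cores, because two singletons never form a red pair. For $i<n$, passing from $\mathcal P_i$ to $\mathcal P_{i+1}$ splits at most two blocks, each into two. So every $i$-core is a union of at most $q+2$ $(i+1)$-blocks, and Lemma 9 gives its value from the values on the $(i+1)$-cores.

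Finally, $V$ is a union of at most two $1$-blocks. One more application of Lemma 9 gives $Z(V)$ modulo $s^{k+1}$, which decides MA. The total time is $(d+1)^{2q}\,2^{q+k}\,n^{O(1)}$, which is within the claimed bound. □

## 7 Conclusion

Once anchors are counted, the tractability of MA for rank-width follows from a product rule and a three-term deletion rule. A third rule extends the argument to twin-width plus anchor size. The rank-width algorithm also returns the number of anchors of every size and coverage, and so describes the whole trade-off between the two objectives.

On an NLC-expression with $\omega$ labels, the exponential factor in our running time is $4^\omega$, compared with $64^\omega$ in the analysis of Ordyniak *et al.* [2023]. Our polynomial factor is larger, because we compute with polynomials whose coefficients have $O(n)$ bits.
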